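\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Tor}{{\mathbb T}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{Tower-type rates of asymptotic regularity for commuting surjective isometries of convex metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that $m$ commuting self-mappings of a bounded convex metric space, each of which is a surjective isometry or is affine, have common approximate fixed points. For methods built from evaluations and convex combinations, the worst-case number of evaluations needed for accuracy $\eps$ is a tower of $\floor{(m-1)/2}$ exponentials. For small $\eps$, the top of the tower lies between two powers of $1/\eps$ if $m$ is odd, and between a power and a quasi-polynomial if $m$ is even. The lower bound holds for affine isometries with a common fixed point, in a space that satisfies all the axioms of a $W$-hyperbolic space except (W4). With (W4), the rate for such mappings is linear. We also show that two commuting nonexpansive mappings need not have common approximate fixed points, even on a bounded closed convex subset of a Banach space.
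\end{abstract}

\section{Introduction}

Cheval and Leu\c{s}tean \cite{CheLeu} obtained, from a lemma of Sabach and Shtern \cite{SabSht17}, linear rates of asymptotic regularity for Halpern-type iterations in $W$-hyperbolic spaces, both for one nonexpansive mapping and for families of resolvent type. Their recurrences rest on the axiom (W4), the joint convexity of the metric. In Takahashi's convex metric spaces \cite{Tak70}, only the distance to a point is assumed to be convex. For one mapping, a polynomial rate is still available in this weaker setting. The quadratic rate of the Krasnoselskii--Mann iteration was found in normed spaces by Baillon and Bruck \cite{BaiBru96} and by Cominetti, Soto and Vaisman \cite{ComSotVai14}, and Foglia and Colao \cite{FogCol25} gave a proof in geodesic spaces that does not use joint convexity.

In this paper we determine how much is lost without (W4) when there are several commuting mappings. Let $N_m(\eps)$ be the worst-case number of evaluations needed to reach, by convex combinations, a point moved by at most $\eps$ by each of $m$ commuting mappings of a convex metric space of diameter at most $1$. Each mapping is assumed to be a surjective isometry or to be affine; see Section~\ref{sec:prelim} for the precise definitions. Write $\exp_0(r)=r$ and $\exp_{h+1}(r)=e^{\exp_h(r)}$.

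\begin{theorem}\label{thm:main}
Let $m\geq 1$ and $h=\floor{(m-1)/2}$. Then $N_m(\eps)$ is finite for all $\eps\in(0,1]$. For all sufficiently small $\eps$, depending on $m$,
\[
\exp_h\bigl(\eps^{-1/10}\bigr)\leq N_m(\eps)\leq
\begin{cases}
\exp_h\bigl(\eps^{-10}\bigr) & \text{if $m$ is odd},\\[1mm]
\exp_h\bigl(e^{\ln^5(1/\eps)}\bigr) & \text{if $m$ is even}.
\end{cases}
\]
Furthermore, there is an absolute constant $\eps_0>0$ such that $N_m(\eps_0)\geq \exp_{\floor{m/4}}(1)$ for all $m\geq1$.
\end{theorem}

Thus every two further mappings cost one further exponential. The upper bound is given by a Krasnoselskii iteration in which the order of the mappings depends only on $m$ and $\eps$. The lower bound covers all methods built from evaluations and convex combinations, including adaptive and randomized ones. It is proved for affine isometries with a common fixed point, in a space satisfying (W1)--(W3). If (W4) is added to these hypotheses, then $O(m/\eps)$ evaluations suffice (Proposition~\ref{prop:halpern}).

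Rates extracted by proof mining usually have low complexity, a phenomenon discussed by Kohlenbach \cite{Koh20}. In Theorem~\ref{thm:main} the optimal rate is not bounded by any elementary recursive function of $m$, even at a fixed accuracy.

The common fixed point theorems of Takahashi \cite{Tak70} use compactness or normal structure, and Ishikawa's iteration for commuting nonexpansive mappings \cite{Ish79} was analyzed on compact convex sets. We make no such assumption on the space. Our assumption on the mappings cannot be replaced by nonexpansiveness. This is shown in Theorem~\ref{thm:counter}, which gives a negative answer to the problem on common approximate fixed points discussed by Wi\'snicki \cite{Wis03}.

\section{Preliminaries}\label{sec:prelim}

Let $(X,d)$ be a metric space equipped with a mapping $W:X\times X\times[0,1]\to X$. Consider the following conditions, for all $x,y,z,w\in X$ and $\lambda,\mu\in[0,1]$:
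\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\leq(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\mu))=\abs{\lambda-\mu}d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,z,\lambda),W(y,w,\lambda))\leq(1-\lambda)d(x,y)+\lambda d(z,w).
\end{array}
\]
Then $X$ is a \emph{convex metric space} \cite{Tak70} if (W1) holds, a \emph{space of hyperbolic type} \cite{GoeKir83} if (W1)--(W3) hold, and a \emph{$W$-hyperbolic space} \cite{Koh05} if all four hold. A small ball of the Euclidean sphere, with its geodesics, is of hyperbolic type but is not $W$-hyperbolic.

A nonempty set $C\subseteq X$ is convex if it is closed under $W$. A mapping $T:C\to C$ is \emph{affine} if $TW(x,y,\lambda)=W(Tx,Ty,\lambda)$ for all $x,y\in C$ and $\lambda\in[0,1]$. We call $T$ \emph{admissible} if it is affine or is an isometry of $C$ onto itself. For commuting $T_1,\dots,T_m:C\to C$ and $a\in\N^m$, we put $T^a=T_1^{a_1}\cdots T_m^{a_m}$. The standard basis of $\Z^m$ is $e_1,\dots,e_m$.

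\begin{lemma}\label{lem:unfold}
Let $C$ be a convex subset of a convex metric space and $T_1,\dots,T_m:C\to C$ be commuting admissible mappings. For all $x,y,z\in C$, $\lambda\in[0,1]$ and $a\in\N^m$,
\[
d(z,T^aW(x,y,\lambda))\leq(1-\lambda)d(z,T^ax)+\lambda d(z,T^ay).
\]
\end{lemma}
\begin{proof}
Write $T^a=IA$, where $I$ is a surjective isometry and $A$ is affine. The left-hand side equals $d(I^{-1}z,W(Ax,Ay,\lambda))$. Apply (W1).
\end{proof}

A point $z$ is \emph{reachable from $x$ with $n$ evaluations} if there is a finite sequence, beginning with $x$ and ending with $z$, in which every term after the first is obtained from earlier terms $y,y'$ in one of two ways:
\begin{enumerate}
\item as $W(y,y',\lambda)$, which may be done any number of times;
\item as $T_iy$ or, if $T_i$ is bijective, as $T_i^{-1}y$, which may be done at most $n$ times in all.
\end{enumerate}
There is no restriction on how the operations are selected. We define $N_m(\eps)$ as the least $n$ with the following property. Whenever $C$ and $T_1,\dots,T_m$ are as in Lemma~\ref{lem:unfold}, $C$ has diameter at most $1$ and $x\in C$, some point $z$ reachable from $x$ with $n$ evaluations satisfies $\max_i d(z,T_iz)\leq\eps$.

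As in \cite{CheLeu}, a sequence $(y_n)$ is $T$-asymptotically regular with rate $\Phi:\N\to\N$ if $d(y_n,Ty_n)\leq\frac1{k+1}$ for all $k\in\N$ and $n\geq\Phi(k)$.

A \emph{lazy step} is the difference of two independent random variables, each uniform on $\{0,1\}$. The sum of $t$ independent lazy steps has distribution $p_t(y)=4^{-t}\binom{2t}{t+y}$. We use the standard binomial estimates
\begin{equation}\label{eq:local}
p_t(y)\leq\frac1{\sqrt{t+1}}\quad\text{for all } t,y,\qquad
p_t(y)\geq\frac{c}{\sqrt t}\quad\text{for } t\geq1,\ \abs y\leq\sqrt t,
\end{equation}
where $c\in(0,\frac14]$ is an absolute constant, and Hoeffding's inequality
\begin{equation}\label{eq:hoeffding}
\sum_{\abs y>r\sqrt t}p_t(y)\leq2e^{-r^2}\qquad(r>0).
\end{equation}

\section{Rates of asymptotic regularity for commuting mappings}

\subsection{Halpern iteration}

We first record what happens in the presence of (W4). The next result is an easy consequence of \cite{CheLeu}.

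\begin{proposition}\label{prop:halpern}
Let $C$ be a convex subset of a $W$-hyperbolic space and $T_1,\dots,T_m:C\to C$ be commuting affine nonexpansive mappings with a common fixed point $p$. Let $x\in C$ and let $M\geq d(x,p)$ be a positive integer. For every $n\in\N$, some $z$ reachable from $x$ with $mn$ evaluations satisfies $\max_i d(z,T_iz)\leq\frac{8M}{n+2}$.
\end{proposition}
\begin{proof}
For $y\in C$, let $H_iy=y_n$, where $y_0=y$ and $y_{l+1}=W(y,T_iy_l,\frac{l}{l+2})$. By \cite[Proposition~3.3]{CheLeu} with a constant contraction, $d(H_iy,T_iH_iy)\leq\frac{8M}{n+2}$ whenever $d(y,p)\leq M$. The mapping $H_i$ fixes $p$, commutes with every $T_j$, and is nonexpansive by (W4). Hence it increases neither $d(y,p)$ nor $d(y,T_jy)$. Take $z=H_m\cdots H_1x$.
\end{proof}

\subsection{Krasnoselskii iteration along a word}

Throughout this subsection, $C$ is a convex subset of a convex metric space, $b$ is a positive integer bounding its diameter, $x\in C$, and $T_1,\dots,T_m:C\to C$ are commuting admissible mappings.

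For a finite word $\omega$ over the alphabet $\{1,\dots,m\}$, define $x^\omega$ by
\begin{equation}\label{eq:iteration}
x^\emptyset=x,\qquad x^{i\omega}=W\left(x^\omega,T_ix^\omega,\tfrac12\right).
\end{equation}
This takes one evaluation for each letter. The \emph{walk along} $\omega=i_1\dots i_n$ from $g\in\Z^m$ is given by $S_0=g$ and $S_t=S_{t-1}+\zeta_te_{i_t}$, where the $\zeta_t$ are independent lazy steps. Let $q_\omega(g)$ be the probability that $S_t\neq0$ for all $0\leq t\leq n$.

For one mapping, the link between residuals and random walks goes back to \cite{BaiBru96,ComSotVai14}. In our setting it takes the following form.

\begin{lemma}\label{lem:coupling}
For all words $\omega$ and all $a,a'\in\N^m$, we have $d(T^ax^\omega,T^{a'}x^\omega)\leq b\,q_\omega(a-a')$. In particular, $d(x^\omega,T_ix^\omega)\leq b\,q_\omega(e_i)$.
\end{lemma}
\begin{proof}
We use induction on the length of the word. The claim is clear if the word is empty or $a=a'$. If $a\neq a'$, two applications of Lemma~\ref{lem:unfold} give
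\begin{align*}
d(T^ax^{i\omega},T^{a'}x^{i\omega})
&\leq\frac14\sum_{\xi,\xi'\in\{0,1\}}d(T^{a+\xi e_i}x^\omega,T^{a'+\xi'e_i}x^\omega)\\
&\leq\frac b4\sum_{\xi,\xi'\in\{0,1\}}q_\omega(a-a'+(\xi-\xi')e_i)=b\,q_{i\omega}(a-a').\qedhere
\end{align*}
\end{proof}

Let $L_m(\eps)$ be the least length of a word $\omega$ with $q_\omega(e_i)\leq\eps$ for all $i\leq m$, and put $L_0(\eps)=0$. By Lemma~\ref{lem:coupling}, $N_m(\eps)\leq L_m(\eps)$.

A periodic word using three or more letters gives a transient walk. However, Benjamini, Pemantle and Peres \cite{BenPemPer96} showed that a walk in $\Z^3$ can be recurrent if it uses the third direction rarely enough. We use this idea two dimensions at a time. The next lemma searches a rectangle with constant probability of success, while spreading the second coordinate only by a logarithmic factor.

For integers $P,Q\geq2$, let $K=\ceil{\ln^2Q}$ and $a_i=2^iP^2$. The word $\omega(P,Q)$ consists of $K$ consecutive \emph{phases}. Phase $i$, for $1\leq i\leq K$, consists of $2Q^2$ \emph{blocks}, and each of these consists of $a_i$ letters $1$ followed by one letter $2$. So $\omega(P,Q)$ has at most $2^{K+2}P^2Q^2$ letters $1$ and exactly $2KQ^2$ letters $2$.

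\begin{lemma}\label{lem:round}
There is an absolute constant $c_0\in(0,\frac1{20})$ such that, for all $P,Q\geq2$, the walk in $\Z^2$ along $\omega(P,Q)$ from any integer point of $[-P,P]\times[-Q,Q]$ visits $0$ with probability at least $c_0$.
\end{lemma}
\begin{proof}
Let $J_i$ be the set of positions of the letters $1$ in the last $Q^2$ blocks of phase $i$, so that $\#J_i=Q^2a_i$. Define
\[
Y=\sum_{i=1}^K\frac1{\sqrt{a_i}}\,\#\{t\in J_i\mid S_t=0\}.
\]
Denote by $\alpha(t)$ and $\beta(t)$ the numbers of letters $1$ and $2$ among the first $t$ letters. For $t\in J_i$,
\[
P^2\leq\alpha(t)\leq4Q^2a_i\qquad\text{and}\qquad Q^2\leq\beta(t)\leq2iQ^2.
\]
The two coordinates are independent, so \eqref{eq:local} gives $\Prob(S_t=0)\geq c^2/(Q^2\sqrt{8ia_i})$. Hence
\[
\E Y\geq\sum_{i=1}^K\frac{c^2}{\sqrt{8i}}\geq c^2\sqrt{K/8}.
\]

Now condition on $s\in J_i$ being the first time in $J_1\cup\dots\cup J_K$ at which the walk is at $0$. For $t\in J_i$ with $t\geq s$, put $u=\alpha(t)-\alpha(s)+1$. The number $\beta(t)-\beta(s)+1$ of blocks meeting $[s,t]$ is at least $\max\{1,u/a_i\}$. By the Markov property and \eqref{eq:local}, the conditional expected contribution of $J_i$ to $Y$ is at most
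\[
\frac1{\sqrt{a_i}}\sum_{u=1}^{Q^2a_i}\frac1{\sqrt u}\min\left\{1,\sqrt{a_i/u}\right\}\leq2+2\ln Q.
\]
For $l>i$ and $t\in J_l$, we have $\alpha(t)-\alpha(s)\geq Q^2a_l$ and $\beta(t)-\beta(s)\geq Q^2(l-i)$. So $J_l$ contributes at most $1/\sqrt{l-i}$. The conditional expectation of $Y$ is therefore at most $2+2\ln Q+2\sqrt K\leq6\sqrt K$. It follows that $\E Y\leq6\sqrt K\,\Prob(Y>0)$, and we can take $c_0=c^2/(6\sqrt8)$.
\end{proof}

\begin{lemma}\label{lem:extension}
There is an absolute constant $A$ such that, for all $m\geq2$ and $\eps\in(0,1]$,
\[
L_m(\eps)\leq\exp\Bigl(A\bigl(L_{m-2}(\eps/2)+1\bigr)^4\ln^4(4/\eps)\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume that $n'=L_{m-2}(\eps/2)$ is finite. Take a word $\omega'$ of length $n'$ witnessing this, written over the alphabet $\{3,\dots,m\}$. Put
\[
s=\ceil{\ln(4/\eps)/c_0}\qquad\text{and}\qquad r=(n'+1)s\geq27.
\]
Define $P_1=Q_1=2$ and, with $K_l=\ceil{\ln^2Q_l}$,
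\[
P_{l+1}=3r2^{K_l}Q_lP_l,\qquad Q_{l+1}=3rK_lQ_l.
\]
Call $\omega(P_l,Q_l)$, for $1\leq l\leq r$, the $l$-th \emph{round}. We form $\omega$ by inserting the rounds into $\omega'$ in their order. We put $s$ of them in each of the $n'+1$ gaps of $\omega'$, including the two ends.

Consider the walk along $\omega$ from $e_i$. Call round $l$ \emph{regular} if, when it begins, the first two coordinates lie in $[-P_l,P_l]\times[-Q_l,Q_l]$. Round $1$ is regular, and
\[
P_{l+1}\geq P_l+r\sqrt{2^{K_l+2}P_l^2Q_l^2},\qquad Q_{l+1}\geq Q_l+r\sqrt{2K_lQ_l^2}.
\]
By \eqref{eq:hoeffding}, the probability that some round is not regular is at most $4re^{-r^2}\leq e^{-r}\leq\eps/4$.

The last $m-2$ coordinates perform the walk along $\omega'$, from $0$ or from a basis vector, independently of the first two. With probability at least $1-\eps/2$, they all vanish throughout one of the gaps. Condition on their trajectory and fix such a gap. By Lemma~\ref{lem:round} and the Markov property, the probability that its $s$ rounds are all regular and all miss $0$ is at most $(1-c_0)^s\leq\eps/4$. Thus $q_\omega(e_i)\leq\eps$.

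It remains to bound the length of $\omega$. We have $\ln Q_l\leq6l\ln r\leq r^2$ for all $l\leq r$. Indeed, this holds for $l=1$, and if it holds for $l$, then $K_l\leq r^4$ and $Q_{l+1}\leq r^6Q_l$. Consequently $K_l=O(r^2\ln^2r)$ and $\ln P_l=O(r^3\ln^2r)$ for $l\leq r$, with absolute constants. So the length of $\omega$ is at most
\[
n'+\sum_{l=1}^r\left(2^{K_l+2}P_l^2Q_l^2+2K_lQ_l^2\right)\leq\exp(O(r^4)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
For every $h\in\N$ there is a constant $A_h$ such that, for all $\eps\in(0,1]$,
\[
L_{2h+1}(\eps)\leq\exp_h\left(A_h\eps^{-9}\right)\qquad\text{and}\qquad L_{2h+2}(\eps)\leq\exp_{h+1}\left(A_h\ln^4(4/\eps)\right).
\]
\end{proposition}
\begin{proof}
For $m=1$ and the word $\omega$ of length $n$, the reflection principle gives $q_\omega(1)=p_n(0)+p_n(1)\leq2/\sqrt{n+1}$. Hence $L_1(\eps)\leq4/\eps^2$. The cases $m=2$ and $m=3$ now follow directly from Lemma~\ref{lem:extension}.

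For $m\geq4$, the induction hypothesis has the form $L_{m-2}(\eps/2)\leq\exp_l(u)$ with $l\geq1$, and we may assume that $u\geq\ln(4/\eps)>1$. For a suitable absolute constant $A'\geq1$, Lemma~\ref{lem:extension} yields
\[
L_m(\eps)\leq\exp\bigl(\exp_l(u)^{A'}\bigr)\leq\exp_{l+1}(A'u).\qedhere
\]
\end{proof}

This proves the finiteness of $N_m(\eps)$ and the upper bounds in Theorem~\ref{thm:main}. In terms of rates, we get the following.

\begin{corollary}\label{cor:rate}
Let $\omega_n$ minimize $\max_iq_\omega(e_i)$ among the words of length at most $n$, and let $y_n=x^{\omega_n}$. For every $i\leq m$, the sequence $(y_n)$ is $T_i$-asymptotically regular with rate
\[
\Phi(k)=L_m\left(\frac1{b(k+1)}\right),
\]
which is bounded as in Proposition~\ref{prop:upper}.
\end{corollary}

\subsection{A free space of hyperbolic type}

We now construct the space used for the lower bound. Let $X_0=\Z^m\cup\{p\}$, where $p$ is a new point, and let
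\[
X_{r+1}=X_r\cup\{[x,y,\lambda]\mid x,y\in X_r,\ x\neq y,\ 0<\lambda<1\}.
\]
Here $[x,y,\lambda]$ is a formal symbol, identified with $[y,x,1-\lambda]$ and with nothing else. Put $X=\bigcup_rX_r$. Define $W(x,y,\lambda)$ to be $x$ if $x=y$ or $\lambda=0$, to be $y$ if $\lambda=1$, and to be $[x,y,\lambda]$ otherwise.

The \emph{rank} of $z$ is the least $r$ with $z\in X_r$. The \emph{subterms} of $z$ are $z$ itself and, if $z=[x,y,\lambda]$, the subterms of $x$ and $y$. The \emph{support} of $z$ is the finite set of its subterms of rank $0$. For $x\neq y$, the points $[x,y,\lambda]$ with $0<\lambda<1$ form an \emph{open segment}. They all have the same rank, which exceeds the ranks of $x$ and $y$.

For $x\neq y$, let $U_{x,y}$ be uniform on $[0,1]$, with $U_{y,x}=1-U_{x,y}$. The variables belonging to different unordered pairs are taken independent. Define random labels $\ell(z)\in X_0$, almost surely, by $\ell(z)=z$ for $z\in X_0$ and
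\[
\ell([x,y,\lambda])=\begin{cases}\ell(y)&\text{if }U_{x,y}<\lambda,\\ \ell(x)&\text{if }U_{x,y}>\lambda.\end{cases}
\]
Thus $\ell(z)$ is found by descending from $z$ through its subterms. Finally, put
\[
d(x,y)=\Prob(\ell(x)\neq\ell(y)).
\]
The group $\Z^m$ acts on $X$: it acts on itself by translation, it fixes $p$, and $g[x,y,\lambda]=[gx,gy,\lambda]$. Let $T_i$ be the action of $e_i$.

\begin{lemma}\label{lem:space}
$(X,d,W)$ is a space of hyperbolic type of diameter $1$. The mappings $T_1,\dots,T_m$ are commuting affine surjective isometries that fix $p$.
\end{lemma}
\begin{proof}
Clearly $d$ is a pseudometric of diameter $1$, and (W3) holds. Since $\ell(x)$ and $\ell(y)$ do not depend on $U_{x,y}$, (W2) holds as well.

For (W1), it is enough to consider $w=[x,y,\lambda]$ and an arbitrary $z$. Condition on the variables of all pairs other than $\{x,y\}$. This fixes $\ell(x)$ and $\ell(y)$, and also whether and where the descent from $z$ enters the open segment of $w$. If it does not enter, then $\ell(z)$ is fixed, and the conditional form of (W1) is an equality. Suppose that it enters at $[x,y,\mu]$. If $\ell(x)=\ell(y)$, both sides vanish. Otherwise the conditional form of (W1) reads $\abs{\lambda-\mu}\leq(1-\lambda)\mu+\lambda(1-\mu)$, which is true.

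We prove that $d(w,z)>0$ for $w\neq z$ by induction on the sum of the ranks. This is clear if both ranks are $0$. So assume that $w=[x,y,\lambda]$ has rank at least that of $z$. If $z=[x,y,\mu]$, then $d(w,z)=\abs{\lambda-\mu}d(x,y)>0$. Otherwise $\ell(z)$ does not depend on $U_{x,y}$, so $d(w,z)=(1-\lambda)d(x,z)+\lambda d(y,z)$. This is positive because one of $x,y$ differs from $z$.

The $T_i$ are commuting affine bijections by construction. They are isometries because $(\ell(gx),\ell(gy))$ and $(g\ell(x),g\ell(y))$ have the same distribution.
\end{proof}

The \emph{Rademacher walk} with steps $v_1,\dots,v_n\in\Z^D$ is $S_t=\sum_{l\leq t}\sigma_lv_l$, where the $\sigma_l$ are independent uniform signs. Its \emph{range} is $\mathcal R=\{S_0,\dots,S_n\}$. The next lemma reduces an arbitrary method to such walks.

\begin{lemma}\label{lem:reduction}
Let $z\in X$ be reachable from $0\in\Z^m$ with $n$ evaluations. There is a finitely supported probability distribution on sequences of at most $n$ vectors of $\Z^m$ with the following property. If the steps of a Rademacher walk are drawn from it, independently of the signs, then
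\[
d(z,gz)=\Prob(g\notin\mathcal R)\qquad\text{for all }g\in\Z^m.
\]
\end{lemma}
\begin{proof}
Consider the smallest coordinate box containing the supports of all the points generated so far. A convex combination does not enlarge it, and an evaluation lengthens one side by at most $1$. Hence the support of $z$ lies in a box in $\Z^m$ with side lengths $n_1,\dots,n_m$, where $\sum_in_i\leq n$.

\smallskip
\emph{A Markov chain.} Let $Y$ be the set of all translates of subterms of $z$. No nonzero translation preserves a finite nonempty subset of $\Z^m$. So $\Z^m$ acts freely on $Y$ and on the open segments meeting $Y$. It follows that each such segment contains finitely many points of $Y$, and that these segments can be oriented in a translation-invariant way.

Let $[x,y,\lambda_1],\dots,[x,y,\lambda_s]$, with $\lambda_1<\dots<\lambda_s$, be the points of $Y$ on a segment oriented from $x$ to $y$, and put $\lambda_{s+1}=1$. From $[x,y,\lambda_i]$, draw an arrow to $W(x,y,\lambda_{i+1})$ with probability $\lambda_i/\lambda_{i+1}$, and to $x$ otherwise. Do this independently at all points of $Y\setminus\Z^m$.

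The event that the arrows lead from $[x,y,\lambda_i]$ out of the segment at the end $y$ has probability $\lambda_i$, and these events increase with $i$. So they have the same joint distribution as the events $\{U_{x,y}<\lambda_i\}$. Therefore $d(z,gz)$ is the probability that the arrow paths from $z$ and $gz$ end at different points of $\Z^m$, that is, that they are disjoint.

Disjoint paths use different arrows, so this probability is the same for two independent paths of the Markov chain defined by the arrows. The chain is translation-invariant. Thus, for independent paths $\gamma,\gamma'$ starting at $z$,
\begin{equation}\label{eq:disjoint}
d(z,gz)=\Prob(\gamma\cap g\gamma'=\emptyset).
\end{equation}

\emph{Common orbits.} Each transition lowers the rank, or keeps the rank and increases the parameter $\lambda$. Both quantities are constant on $\Z^m$-orbits. So the finitely many orbits in $Y$ can be ordered so that every transition goes to a later orbit.

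Let $O_0,\dots,O_r$ be, in this order, the orbits visited by both $\gamma$ and $\gamma'$. Then $z\in O_0$ and $O_r=\Z^m$. Let $g_l\in\Z^m$ be the unique translation taking the point of $\gamma'$ in $O_l$ to the point of $\gamma$ in $O_l$. We have $g_0=0$, and $\gamma$ meets $g\gamma'$ if and only if $g\in\{g_0,\dots,g_r\}$.

\smallskip
\emph{Symmetry.} Cut both paths at $O_0,\dots,O_r$ and regard the pieces up to translation. Exchange the pieces of $\gamma$ and $\gamma'$ between $O_{l-1}$ and $O_l$, and reassemble both paths from $z$. This preserves the probability of the pair and the list of common orbits. It reverses the sign of $g_l-g_{l-1}$ and leaves the other increments unchanged.

These $r$ exchanges are commuting involutions, so they define a probability-preserving action of $\{-1,1\}^r$ on the pairs with the given list. Condition on the class of $(\gamma,\gamma')$ under this action. Then $(g_l)$ is a Rademacher walk whose steps $v_1,\dots,v_r$ are the increments of any one pair in the class.

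For every choice of signs, $\sum_l\sigma_lv_l$ is the difference of the endpoints of two paths from $z$, hence of two points of the support of $z$. Maximizing its $i$-th coordinate gives $\sum_l\abs{(v_l)_i}\leq n_i$. So at most $n$ of the $v_l$ are nonzero. Deleting the zero steps does not change the range, and the claim follows from \eqref{eq:disjoint}.
\end{proof}

\subsection{Rademacher walks}

We refer to \cite{BhaCraJoh25} for recent work on the recurrence of Rademacher walks on the line. What we need is a statement about finite walks in higher dimensions: once a walk with $n$ steps has made more than $\ln^8n$ of them outside every plane, it is unlikely to visit any prescribed point afterwards.

Fix a Rademacher walk with steps $v_l\in\Z^D$. Let $\Tor^D=(\R/2\pi\Z)^D$, and denote its normalized Haar measure by $\abs{\,\cdot\,}$ or $d\theta$. Put
\[
\psi_t(\theta)=\sum_{l\leq t}\bigl(1-\cos(v_l\cdot\theta)\bigr),\qquad E_t(a)=\{\theta\mid\psi_t(\theta)\leq a\},\qquad Z_t=\int e^{-\psi_t(\theta)/4}\,d\theta.
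\]
The function $\sqrt{\psi_t}$ is subadditive, since $\sqrt{2\psi_t(\theta)}$ is the Euclidean norm of $(e^{iv_l\cdot\theta}-1)_{l\leq t}$. We have $\abs{\cos u}\leq e^{-(1-\cos2u)/4}$, and $\theta\mapsto2\theta$ preserves Haar measure. So Fourier inversion gives
\begin{equation}\label{eq:concentration}
\Prob(S_t=g)\leq\int\prod_{l\leq t}\abs{\cos(v_l\cdot\theta)}\,d\theta\leq Z_t\qquad\text{for all }g\in\Z^D.
\end{equation}

\begin{lemma}\label{lem:range}
For all $t$ and all $a>0$, we have $\E\,\#\{S_0,\dots,S_t\}\leq4(1+2a)/\abs{E_t(a)}$.
\end{lemma}
\begin{proof}
Let $E=E_t(a)$, a symmetric neighbourhood of $0$. Let $f(g)$ be the mean of $1-\cos(g\cdot\theta)$ over $E$, and put $B=\{g\in\Z^D\mid f(g)\leq\frac12\}$. By Parseval's identity, $\sum_g(1-f(g))^2=1/\abs E$. Hence $\#B\leq4/\abs E$. Moreover,
\[
\frac{f(g+v)+f(g-v)}2-f(g)=\frac1{\abs E}\int_E\cos(g\cdot\theta)\bigl(1-\cos(v\cdot\theta)\bigr)\,d\theta\leq f(v).
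\]
Define centres by $o_0=0$, $o_l=o_{l-1}$ if $S_l-o_{l-1}\in B$, and $o_l=S_l$ otherwise. Then
\[
\E f(S_l-o_l)+\tfrac12\Prob(o_l\neq o_{l-1})\leq\E f(S_l-o_{l-1})\leq\E f(S_{l-1}-o_{l-1})+f(v_l).
\]
Summing over $l\leq t$, we see that the expected number of changes of centre is at most $2\sum_{l\leq t}f(v_l)\leq2a$. The claim follows, as $S_l\in o_l+B$ for all $l$.
\end{proof}

By a \emph{triple} we mean a set of three indices whose steps are linearly independent. The proof of the next lemma uses Hal\'asz's idea \cite{Hal77} of adding a level set of $\psi_t$ to itself.

\begin{lemma}\label{lem:dilation}
Let $a>0$ and let $j,q$ be positive integers with $j^2a\leq q$. If $\{1,\dots,t\}$ contains $q$ disjoint triples, then $\abs{E_t(j^2a)}\geq\frac12j^3\abs{E_t(a)}$.
\end{lemma}
\begin{proof}
For one of the triples, with steps $w_1,w_2,w_3$, the mean of $\sum_{i=1}^3(1-\cos(w_i\cdot\theta))$ over $E_t(a)$ is at most $a/q$. Let $F$ be the compact subset of $E_t(a)$ on which this sum is at most $2a/q$. By Markov's inequality, $\abs F\geq\frac12\abs{E_t(a)}$.

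The homomorphism $V:\Tor^D\to\Tor^3$, $V\theta=(w_i\cdot\theta)_{i\leq3}$, is surjective, as the $w_i$ are linearly independent. Since $1-\cos u\geq2u^2/\pi^2$ on $[-\pi,\pi]$, it maps $F$ into the cube $I=[-\pi/j,\pi/j]^3$.

Give each fibre $V^{-1}(y)$ the translate of the normalized Haar measure of $\ker V$. Let $\varphi(y)$ and $\chi(y)$ be the measures of $F$ and of $E_t(j^2a)$ in this fibre. Suppose that $F\cap V^{-1}(y)$ contains a point $\theta_0$. By the subadditivity of $\sqrt{\psi_t}$, translation by $(j-1)\theta_0$ maps $F\cap V^{-1}(y)$ into $E_t(j^2a)\cap V^{-1}(jy)$. Hence $\chi(jy)\geq\varphi(y)$ for all $y$, and
\[
\abs{E_t(j^2a)}=\int_{\Tor^3}\chi(y)\,dy=j^3\int_I\chi(jy)\,dy\geq j^3\int_I\varphi(y)\,dy=j^3\abs F.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:plane}
There is an absolute constant $n_*$ such that the following holds for every real $n\geq n_*$ and every Rademacher walk in $\Z^D$ with at most $n$ steps. There are a time $\tau$ and a subspace $H\subseteq\R^D$ of dimension at most $2$, spanned by integer vectors, such that
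\begin{enumerate}
\item at most $\ln^8n$ of the steps $v_1,\dots,v_\tau$ lie outside $H$;
\item $\Prob(S_t=g\text{ for some }t>\tau)\leq13/\ln n$ for all $g\in\Z^D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=4\ln(2n^2)$, $j=\ceil{a^3}$ and $q=\ceil{j^2a}$. Choose $n_*\geq2$ so that $3q\leq\ln^8n$ for all $n\geq n_*$. Let $\tau$ be the last time at which $\{1,\dots,\tau\}$ does not contain $q$ disjoint triples. Remove from this set a maximal family of disjoint triples, and let $H$ be spanned by the steps with the remaining indices. Then $\dim H\leq2$, and the first assertion holds.

By \eqref{eq:concentration}, the times with $Z_t\leq n^{-2}$ contribute at most $1/n$ to the probability in the second assertion. The sequence $(Z_t)$ is nonincreasing and $Z_0=1$. So the other times $t>\tau$ can be divided into at most $2\log_2n+1\leq a$ intervals $[s,t]$ with $Z_s\leq2Z_t$.

Consider such an interval. We have $\abs{E_t(a)}\geq Z_t-e^{-a/4}\geq Z_t/2$, so Lemma~\ref{lem:dilation} gives $\abs{E_t(j^2a)}\geq j^3Z_t/4$. The point $S_s$ is independent of the set $\{S_l-S_s\mid s\leq l\leq t\}$. Hence, by \eqref{eq:concentration} and Lemma~\ref{lem:range},
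\[
\Prob\bigl(g\in\{S_s,\dots,S_t\}\bigr)\leq Z_s\,\E\,\#\{S_s,\dots,S_t\}\leq2Z_t\cdot\frac{16(1+2j^2a)}{j^3Z_t}\leq\frac{96a}{j}\leq\frac{96}{a^2}.
\]
The total is at most $96/a+1/n\leq13/\ln n$.
\end{proof}

Passing to the quotient by $H$ removes at most two dimensions and replaces $n$ by $\ln^8n$. We now iterate this.

\begin{proposition}\label{prop:walk}
There is an absolute constant $r_0\geq2$ with the following property. Let $r\geq r_0$ and $h\in\N$, and consider a Rademacher walk in $\Z^D$ with at most $\exp_h(r)$ steps. Then there is a subspace $H\subseteq\R^D$ of dimension at most $2h$ such that
\[
\E\,\#(\mathcal R\cap G)\leq r^9+1+\tfrac14\#G
\]
for every finite set $G\subseteq\Z^D$ whose points are pairwise incongruent modulo $H$.
\end{proposition}
\begin{proof}
Take $r_0=\max\{n_*,9^8\}$. Put $n_0=r^9$ and $n_{l+1}=\exp(n_l^{1/8})$. Since $u^{9/8}\geq9u$ for $u\geq9^8$, induction gives $n_l\geq\exp_l(r)^9$. As $\exp_l(r)\geq2^lr$,
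\[
\eta_h:=\sum_{l<h}13\,n_l^{-1/8}\leq\frac{26}r\leq\frac14.
\]
We prove by induction on $h$, for all $D$, that walks with at most $n_h$ steps satisfy the conclusion with $\eta_h$ in place of $\frac14$. For $h=0$, take $H=\{0\}$ and note that $\#\mathcal R\leq r^9+1$.

Given a walk with at most $n_{h+1}$ steps, let $\tau$ and $H_1$ be supplied by Lemma~\ref{lem:plane} with $n=n_{h+1}$. Project the first $\tau$ steps to the lattice $\Z^D/(\Z^D\cap H_1)$ in $\R^D/H_1$, and delete the zero steps. The result is a Rademacher walk with at most $\ln^8n_{h+1}=n_h$ steps. Apply the induction hypothesis to it, and let $H\subseteq\R^D$ be the preimage of the resulting subspace. Then $\dim H\leq2h+2$.

Suppose that the points of $G$ are pairwise incongruent modulo $H$. Their projections are then pairwise incongruent modulo $H/H_1$. So the expected number of points of $G$ visited up to time $\tau$ is at most $r^9+1+\eta_h\#G$. By Lemma~\ref{lem:plane}, the expected number visited after time $\tau$ is at most $13\,n_h^{-1/8}\#G$. Adding the two bounds completes the induction.
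\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $X$ and $T_1,\dots,T_m$ be as in Lemma~\ref{lem:space}. Let $h\in\N$ satisfy $2h<m$, and let $r\geq r_0$. If $z$ is reachable from $0$ with $n\leq\exp_h(r)$ evaluations, then
\[
\sum_{i=1}^md(z,T_iz)>\frac{m-2h}{5r^9}.
\]
\end{theorem}
\begin{proof}
Put $R=\ceil{4(r^9+1)}$ and $G_i=\{e_i,2e_i,\dots,Re_i\}$. Apply Lemma~\ref{lem:reduction}, condition on the steps, and take $H$ from Proposition~\ref{prop:walk}. At least $m-2h$ of the $e_i$ lie outside $H$. For each such $i$, the points of $G_i$ are pairwise incongruent modulo $H$, so the conditional expectation of $\#(G_i\setminus\mathcal R)$ is at least $R/2$. Summing over $i$ and then averaging over the steps, we get
\[
\frac{(m-2h)R}2\leq\sum_{i=1}^m\sum_{j=1}^Rd(z,T_i^jz)\leq\frac{R(R+1)}2\sum_{i=1}^md(z,T_iz),
\]
since $d(z,T_i^jz)\leq j\,d(z,T_iz)$. Finally, $R+1\leq4r^9+6<5r^9$.
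\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bounds remain. Apply Theorem~\ref{thm:lower} with $h=\floor{(m-1)/2}$ and $r=\eps^{-1/10}$, where $\eps$ is so small that $r\geq\max\{r_0,5m\}$. Every $z$ reachable from $0$ with at most $\exp_h(r)$ evaluations satisfies
\[
\max_id(z,T_iz)>\frac1{5mr^9}\geq\eps.
\]
For the last assertion, take $h=\floor{m/4}$ and $r=r_0$. Then $m-2h\geq m/2$, so $\eps_0=1/(10r_0^9)$ has the required property.
\end{proof}

In particular, suppose that each $y_n\in X$ is reachable from $0$ with $n$ evaluations, and that $(y_n)$ is $T_i$-asymptotically regular with rate $\Phi$ for all $i\leq m$. Then
\[
\Phi(k)\geq\exp_{\floor{(m-1)/2}}\left((k+1)^{1/10}\right)\qquad\text{for all sufficiently large }k.
\]
So the height of the tower in Corollary~\ref{cor:rate} cannot be lowered.

We have not optimized the exponents in Theorem~\ref{thm:main}. We also leave open whether the quasi-polynomial is necessary for even $m$, and in particular whether $N_2(\eps)$ is polynomial in $1/\eps$.

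\subsection{Commuting nonexpansive mappings}

Admissibility was used only through Lemma~\ref{lem:unfold}. We finish by showing that without it there may be no common approximate fixed points, even when (W4) holds. Recursively defined optimal transport distances were used by Bravo and Cominetti \cite{BraCom18} to construct extremal examples for one mapping. We combine this idea with a gluing of metrics.

\begin{theorem}\label{thm:counter}
There are a closed convex subset $C$ of a Banach space, of diameter $1$, and commuting distance-preserving mappings $S,T:C\to C$ such that $\|Sx-Tx\|=1$ for all $x\in C$. In particular, $\max\{\|x-Sx\|,\|x-Tx\|\}\geq\frac12$ for all $x\in C$.
\end{theorem}
\begin{proof}
Let $Y$ be a set of the cardinality of the continuum, and let $C_0$ be the convex set of finitely supported probability measures on $Y$. Identify $Y$ with the set of Dirac measures, and put $\mathcal M=C_0\setminus Y$. Since $\mathcal M$ has the same cardinality as $Y$, we can fix a bijection between $Y$ and $(\N^2\setminus\{0\})\times\mathcal M$. Identifying $\mu\in\mathcal M$ with $(0,\mu)$, we obtain a bijection between $C_0$ and $\N^2\times\mathcal M$. Let $S,T:C_0\to C_0$ correspond to the two coordinate shifts of $\N^2$. They are commuting injections with $Sx\neq Tx$ for all $x$, and
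\[
S(C_0)\cup T(C_0)=Y,\qquad S(C_0)\cap T(C_0)=ST(C_0).
\]

For a pseudometric $\rho\leq1$ on $Y$ and $x,y\in C_0$, let $\widehat\rho(x,y)$ be the minimum of $\int\rho\,d\pi$ over all couplings $\pi$ of $x$ and $y$. This is a pseudometric on $C_0$ that extends $\rho$ and is bounded by $1$. Call $\rho$ \emph{balanced} if
\[
\rho(Sw,Sw')=\rho(Tw,Tw')\quad\text{and}\quad\rho(Sw,Tw)=1\qquad\text{for all }w,w'\in C_0.
\]
For balanced $\rho$, define $\rho^+$ on $Y$ by
\begin{align}
\rho^+(Sx,Sy)&=\rho^+(Tx,Ty)=\widehat\rho(x,y),\label{eq:glue1}\\
\rho^+(Sx,Ty)&=\min\Bigl\{1,\ \inf_{w\in C_0}\bigl(\widehat\rho(x,Tw)+\widehat\rho(Sw,y)\bigr)\Bigr\}.\label{eq:glue2}
\end{align}
Formula \eqref{eq:glue1} defines pseudometrics on $S(C_0)$ and on $T(C_0)$. They agree on the intersection, since they assign to $(STw,STw')$ the equal values $\rho(Tw,Tw')$ and $\rho(Sw,Sw')$. Formula \eqref{eq:glue2} is their usual gluing along this intersection, truncated at $1$. So $\rho^+$ is a well-defined pseudometric. It is again balanced, because
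\[
\widehat\rho(x,Tw)+\widehat\rho(Sw,x)\geq\rho(Tw,Sw)=1\qquad\text{for all }x,w\in C_0.
\]

The discrete metric $\rho_0$ is balanced. Put $\rho_{n+1}=\rho_n^+$. The operation $\rho\mapsto\rho^+$ is monotone and $\rho_1\leq\rho_0$, so $(\rho_n)$ decreases to a pseudometric $\rho$. As the measures are finitely supported, $\widehat\rho_n\to\widehat\rho$ pointwise. Passing to the limit, we get
\[
\widehat\rho(Sx,Sy)=\widehat\rho(Tx,Ty)=\widehat\rho(x,y)\quad\text{and}\quad\widehat\rho(Sx,Tx)=1\qquad\text{for all }x,y\in C_0.
\]

Fix $y_0\in Y$. For a finitely supported signed measure $\nu$ on $Y$, let $\|\nu\|$ be the supremum of $\int f\,d\nu$ over the functions $f$ that are $1$-Lipschitz for $\rho$ and vanish at $y_0$. This is a seminorm, and $\|x-y\|=\widehat\rho(x,y)$ on $C_0$ by Kantorovich duality. Factor out its kernel, complete the resulting normed space, and let $C$ be the closure of the image of $C_0$. The mappings $S$ and $T$ pass to this image and extend by continuity to $C$, with all the stated properties.
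\end{proof}

\end{document}
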